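\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newcommand{\tpo}[1]{^{\otimes #1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RY}{\mathcal{R}_Y}
\newcommand{\SY}{\mathcal{S}_Y}
\newcommand{\idty}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Spectrum estimation without dimension formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measuring the Young frame of $N$ identically prepared quantum systems
gives an estimate of the spectrum of their density operator. By a
theorem of Keyl and Werner, errors are exponentially unlikely, with
the relative entropy as the rate. We give a short proof which yields
the upper and the lower bound together, for every $N$ and for density
operators of any rank. It uses no large deviation theory, no hook
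length or Weyl dimension formula, and no estimate of factorials. Two
remarks take their place: no frame has probability greater than one,
and every frame has at least inverse polynomial probability in a
randomly chosen state.
\end{abstract}

\maketitle

\section{Introduction}

Many properties of a quantum state, among them its entropy and its
purity, depend only on the eigenvalues $r_1\geq\dots\geq r_d$ of the
density operator $\rho$. Given $N$ copies of the state, these numbers
can be estimated without learning the eigenvectors. One splits the
$N$-particle Hilbert space into symmetry types under permutations,
measures the Young frame $Y=(Y_1,\dots,Y_d)$ labeling the type, and
reports $Y/N$. This estimator goes back to Alicki, Rudnicki and
Sadowski \cite{ARS} and to Keyl and Werner \cite{KW}. The latter
authors determined the exact exponential rate of its error
probabilities. Their proof, given as a sketch, combines the
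G\"artner-Ellis Theorem with an extension of a result of Duffield
\cite{Duffield}.

The simplest earlier proof we know is due to Hayashi and Matsumoto
\cite{HM}. Its upper bound is presented concisely by Christandl and
Mitchison \cite{CM}, and in combinatorial language by O'Donnell and
Wright \cite{OW}; for both bounds see also \cite{Harrow}. It compares
the probability of $Y$ with $r_1^{Y_1}\cdots r_d^{Y_d}$ times the
dimensions of two irreducible representations. These dimensions are
bounded by means of Weyl's formula and the hook length formula, and
the resulting factorials are converted into entropies. The same
estimates are still the standard input in current work
\cite[Lemma~2.2]{GMPW}. There are also much longer proofs of more
general theorems, concerning the full density operator \cite{Keyl} or
arbitrary compact connected Lie groups \cite{BCV,FW}.

The point of this paper is that the dimensions need never be
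calculated. Fix the frame $Y$, and regard its probability as a
function of the state. Up to a factor polynomial in $N$, this function
is a constant times $r_1^{Y_1}\cdots r_d^{Y_d}$, a monomial which is
largest at $r=Y/N$. To find the constant it is therefore enough to
know the maximum of the function. The maximum is at most one, being a
probability. It is at least the average over all states, and this is
only polynomially small. The probability is thus, up to polynomial
factors, the monomial divided by its maximum. This quotient is exactly
the exponential appearing in the theorem.

Our one tool is Schur's Lemma on a symmetric subspace, which gives the
average. We borrow it from Christandl, Harrow and Mitchison
\cite[Lemma~5.1]{CHM}, who used it to find a state in which given
frames are not too unlikely, and then applied the estimation theorem
to that state. It also underlies the postselection technique
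\cite{CKR}. What we have not seen before is its use for proving the
estimation theorem itself, in place of both dimension formulas.

\section{Statement of the Result}

We first recall how the measurement is defined. Let $\HH=\mathbb{C}^d$,
with basis $e_1,\dots,e_d$, and let $S_p$ be the unitary operator on
$\HH\tpo N$ which permutes the factors according to $p$. A Young frame
is a tuple of integers $Y_1\geq\dots\geq Y_d\geq0$ with sum $N$,
pictured as rows of boxes. Schur-Weyl duality
\cite[Lectures 6 and 15]{FH} is the orthogonal decomposition
\begin{align}
  \HH\tpo N&\cong\textstyle\bigoplus_Y\RY\otimes\SY,\label{decomp}\\
  X\tpo N&\cong\textstyle\bigoplus_Y\pi_Y(X)\otimes\idty,
    \label{decompX}\\
  S_p&\cong\textstyle\bigoplus_Y\idty\otimes\widehat\pi_Y(p),
    \label{decompS}
\end{align}
where $X$ is any operator on $\HH$. The $\pi_Y$, restricted to the
unitary group, are irreducible and mutually inequivalent
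representations, and so are the representations $\widehat\pi_Y$ of the
permutation group. The labels are assigned as follows. If $Y$ has
columns of heights $c_1,\dots,c_\ell$, put
\begin{equation}\label{phi}
  \phi_Y=\bigotimes_{k=1}^{\ell}\,(e_1\wedge\dots\wedge e_{c_k}).
\end{equation}
Then $\pi_Y$ is equivalent to the restriction of $X\mapsto X\tpo N$ to
the smallest invariant subspace containing $\phi_Y$. This is the usual
construction of the representation with highest weight $Y$. Apart from
Schur's Lemma, we use no other representation theory.

Let $P_Y$ be the projection onto the summand $Y$ in
Eq.~(\ref{decomp}). Both the spectrum $r$ of $\rho$ and the estimate
$Y/N$ lie in
\[
  \Sigma=\bigl\{s\in\mathbb{R}^d\bigm|
    s_1\geq\dots\geq s_d\geq0,\ \textstyle\sum_js_j=1\bigr\}.
\]
The estimate falls into a set $\Delta\subset\Sigma$ with probability
\begin{equation}\label{KN}
  K_N(\Delta)=\sum_{Y:\,Y/N\in\Delta}\tr\bigl(\rho\tpo NP_Y\bigr).
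\end{equation}
The estimator is called \emph{asymptotically exact} if, for every
$\rho$, the measures $K_N$ converge weakly to the point measure at
$r$.

The rate will be given by the relative entropy:
\begin{equation}\label{rate}
  I(s)=H(s\|r),\qquad H(s\|t)=\sum_{j:\,s_j>0}s_j\ln\frac{s_j}{t_j}.
\end{equation}
The function $I$ is finite and continuous on the face
\[
  \Sigma_\rho=\{s\in\Sigma\mid s_j=0\text{ whenever }r_j=0\},
\]
and equals $+\infty$ elsewhere. For non-singular $\rho$ we have
$\Sigma_\rho=\Sigma$. We write $I_N(\Delta)$ for the minimum of $I$
over the points $Y/N$ in $\Delta$, and set $I_N(\Delta)=\infty$ if
there are none. As in \cite{KW}, a set has \emph{small boundary} if it
is contained in the closure of its interior. Finally, let $D_N$ be the
number of ways to distribute $N$ bosons over $d^2$ levels. Each
occupation number lies between $0$ and $N$, and the last is fixed by
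the others, so $D_N\leq(N+1)^{d^2-1}$.

\begin{theorem}
For every density operator $\rho$, every $N\geq1$ and every
$\Delta\subset\Sigma$,
\begin{equation}\label{finite}
  D_N^{-1}\,e^{-NI_N(\Delta)}\leq K_N(\Delta)
  \leq D_N\,e^{-NI_N(\Delta)}.
\end{equation}
The estimator is asymptotically exact, and
\begin{equation}\label{limit}
  \lim_{N\to\infty}\frac1N\ln K_N(\Delta)=-\inf_{s\in\Delta}I(s)
\end{equation}
whenever $\Delta\cap\Sigma_\rho$ has small boundary as a subset of
$\Sigma_\rho$.
\end{theorem}

For non-singular $\rho$, the case treated in the sketch in \cite{KW},
the second sentence is precisely the theorem of that paper, with a
misprinted sign corrected. For singular $\rho$ the boundary condition
has to be read in $\Sigma_\rho$, since the statement would otherwise
be false. For example, take $r=(3/4,1/4,0)$ and
$\Delta=\{s\in\Sigma\mid|s_1-3/4|\leq s_3\}$. This set is convex with
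non-empty interior, so it has small boundary in $\Sigma$. It meets
$\Sigma_\rho$ only in $r$. Hence $\inf_\Delta I=0$, whereas
$K_N(\Delta)=0$ by (\ref{finite}) unless $4$ divides $N$.

Whatever the rank of $\rho$, Eq.~(\ref{limit}) applies to all open
subsets of $\Sigma$, and (\ref{finite}) gives the matching upper bound
for arbitrary subsets. So the Theorem includes the full large
deviation principle.

\section{Proof}

Fix a frame $Y$, and put $m_Y=\dim\RY$ and $n_Y=\dim\SY$. For a
density operator $\sigma$ with spectrum $t\in\Sigma$ let
\begin{equation}\label{w}
  w_t(Y)=\tr\bigl(\sigma\tpo NP_Y\bigr)=n_Y\tr\pi_Y(\sigma).
\end{equation}
This probability depends only on $t$, because $P_Y$ commutes with
$U\tpo N$ for every unitary $U$. We abbreviate
$t^Y=\prod_jt_j^{Y_j}$, with $0^0=1$.

We first show that $t^Y$ is the largest eigenvalue of $\pi_Y(\sigma)$.
Take $\sigma=\diag(t)$. On the antisymmetric subspace $\Lambda^c\HH$
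the eigenvalues of $\sigma\tpo c$ are the products
$t_{j_1}\cdots t_{j_c}$ with $j_1<\dots<j_c$. The largest is
$t_1\cdots t_c$, with eigenvector $e_1\wedge\dots\wedge e_c$. Exactly
$Y_j$ columns have height at least $j$. So on the invariant subspace
$\bigotimes_k\Lambda^{c_k}\HH$ the largest eigenvalue of
$\sigma\tpo N$ is $t^Y$, with eigenvector $\phi_Y$. Since $\pi_Y$ is
realized on a subspace of this space containing $\phi_Y$, the claim
follows. All $m_Y$ eigenvalues of $\pi_Y(\sigma)$ are non-negative,
and hence
\begin{equation}\label{top}
  n_Y\,t^Y\leq w_t(Y)\leq m_Y\,n_Y\,t^Y.
\end{equation}
This estimate is also the starting point of \cite{KW,HM}.

Next we average $w_t(Y)$ over states. Regard the operators on $\HH$ as
a $d^2$-dimensional Hilbert space $\KK=\BB(\HH)$, with
$\langle A,B\rangle=\tr(A^*B)$. Then $\KK\tpo N=\BB(\HH\tpo N)$, and
permutations of the factors act by $A\mapsto S_pAS_p^*$. The symmetric
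subspace $\KK_+\subset\KK\tpo N$, which has dimension $D_N$, therefore
consists of the operators commuting with all $S_p$. By
Eq.~(\ref{decompS}),
\begin{equation}\label{sym}
  \KK_+\cong\bigoplus_Y\BB(\RY)\otimes\idty,
  \qquad D_N=\sum_Ym_Y^2.
\end{equation}
Thus $A\mapsto P_YA$ is a projection of rank $m_Y^2$ on $\KK_+$.

Now draw $X$ uniformly from the unit sphere of $\KK$. Then $XX^*$ is a
density operator on $\HH$, and $X\tpo N$ is a unit vector in $\KK_+$.
The mean of $|X\tpo N\rangle\langle X\tpo N|$ has trace one and
commutes with $V\tpo N$ for all unitaries $V$ on $\KK$. These act
irreducibly on $\KK_+$, which is the summand with trivial permutation
action in the decomposition (\ref{decomp}) of $\KK\tpo N$. By Schur's
Lemma the mean is $\idty/D_N$ on $\KK_+$, and so
\begin{equation}\label{mean}
\begin{split}
  \int\! dX\,\tr\bigl((XX^*)\tpo NP_Y\bigr)
  &=\int\! dX\,\langle X\tpo N,P_YX\tpo N\rangle\\
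  &=m_Y^2/D_N.
\end{split}
\end{equation}
In particular, some spectrum $t$ has $w_t(Y)\geq m_Y^2/D_N$.

The relative entropy enters through the identity
\begin{equation}\label{monomial}
  t^Y=y^Ye^{-NH(y\|t)},\qquad y=Y/N,
\end{equation}
which is just its definition. From $\ln x\geq2(1-x^{-1/2})$ we get the
familiar bound
\begin{equation}\label{gibbs}
  H(s\|t)\geq\sum_j\bigl(\sqrt{s_j}-\sqrt{t_j}\,\bigr)^2
  \geq\tfrac14|s-t|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Hence $t^Y\leq y^Y$ for all
$t\in\Sigma$. Taking the spectrum $t$ just found, and using
(\ref{top}) once at $t$ and once at $y$, we obtain the central chain
of inequalities:
\begin{equation}\label{chain}
  \frac{m_Y}{D_N}\leq\frac{w_t(Y)}{m_Y}\leq n_Yt^Y
  \leq n_Yy^Y\leq w_y(Y)\leq1.
\end{equation}
So $n_Yy^Y$ lies between $m_Y/D_N$ and $1$. For the true spectrum $r$,
Eqs.~(\ref{top}) and (\ref{monomial}) now give
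\begin{equation}\label{point}
  \frac{m_Y}{D_N}\,e^{-NI(Y/N)}\leq w_r(Y)\leq m_Y\,e^{-NI(Y/N)}.
\end{equation}
We sum over the frames with $Y/N\in\Delta$. For the upper bound we use
$\sum_Ym_Y\leq D_N$, from Eq.~(\ref{sym}). For the lower bound we keep
one frame minimizing $I$ and use $m_Y\geq1$. This proves
(\ref{finite}); if there is no such frame, all three of its members
vanish.

It remains to let $N\to\infty$. By (\ref{finite}) and (\ref{gibbs}),
the probability that $|Y/N-r|\geq\epsilon$ is at most
$D_Ne^{-N\epsilon^2/4}$. This tends to zero for each $\epsilon>0$,
which is asymptotic exactness.

Since $(\ln D_N)/N\to0$, Eq.~(\ref{limit}) amounts to
$I_N(\Delta)\to\inf_\Delta I$. Clearly $I_N(\Delta)\geq\inf_\Delta I$,
which settles the case $\Delta\cap\Sigma_\rho=\emptyset$. Otherwise
let $s$ be an interior point of $\Delta\cap\Sigma_\rho$ in
$\Sigma_\rho$. Put $Y_j=\lfloor Ns_j\rfloor$ for $j\geq2$, and place
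the remaining boxes in the first row. This is a Young frame, with
$Y/N\in\Sigma_\rho$ and $Y/N\to s$. Hence $Y/N\in\Delta$ for large
$N$, and $\limsup_NI_N(\Delta)\leq I(s)$ by the continuity of $I$ on
$\Sigma_\rho$. Such points $s$ are dense in $\Delta\cap\Sigma_\rho$ by
assumption, so by continuity again
$\limsup_NI_N(\Delta)\leq\inf_\Delta I$. This completes the proof.

\section{Discussion}

Our proof and that of \cite{HM,CM} share the estimate (\ref{top}) and
the routine passage to the limit. Between these two steps the earlier
proof needs a polynomial bound on $m_Y$, upper and lower bounds on
$n_Y$ by quotients of factorials, upper and lower bounds on those
quotients by entropies, and a count of the frames. The upper bounds on
the dimensions can also be had by counting tableaux, but the lower
bound on $n_Y$, which makes the rate exact, is taken from the hook
length formula or its equivalent due to Frobenius. Here all of this is
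replaced by Eqs.~(\ref{sym}), (\ref{mean}) and (\ref{chain}). The
growth of $n_Y$ becomes a consequence: (\ref{chain}) says that
$(\ln n_Y)/N$ differs from the Shannon entropy of $Y/N$ by at most
$(\ln D_N)/N$, uniformly in $Y$.

Both ends of (\ref{chain}) have classical ancestors. The right end is
the usual way of bounding the size of a type class
\cite[Sec.~11.1]{CT}. The left end corresponds to the observation of
Bayes and Laplace that, for a coin with uniformly distributed bias,
every number of heads is equally likely.

We have not tried to optimize the prefactors. The upper bound in
(\ref{point}) recovers that of \cite{CM} if one inserts
$m_Y\leq(N+1)^{d(d-1)/2}$. For $d\geq3$, however, the degree $d^2-1$
of $D_N$ exceeds the degree $d(d+1)/2$ obtained there for sets. This
has no effect on the rate. It does matter when $d$ grows with $N$, a
regime which calls for other methods, and in which the estimator
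itself is no longer optimal \cite{PSTW}.

\end{document}
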